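# INNER SEARCH WITHOUT SAFEGUARDS CAN SIMULATE TURING MACHINES

Claude

*Autonomous unpublished manuscript*

The first phase of Korytowski's inner search for linear programming is studied with its oldest-out exchange rule, in exact arithmetic and without its optional safeguards. On one fixed nondegenerate problem with seven variables and no optimal solution, it is undecidable whether the method stops from a given starting point. This holds for Korytowski's directions, whatever positive weights their inner component receives. It also holds for every linearly invariant, strictly inner direction rule that sees only the cost vector and the set of stored rows. On bounded problems with four variables and a fixed constraint matrix, and with a constant rational weight, predicting the final basis is EXPTIME-complete.

**1. Introduction.** Let LP be the problem of minimizing $ax$ over
$$W=\{x\in R^n:\ A_jx\le b_j,\ j=1,\dots,m\},$$
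where $a$ and $A_j$ are row vectors. The inner search methods of Korytowski [9] solve it by steps that cross the interior of $W$. Their first phase, Part A, looks for a dually admissible set of constraints, that is, one whose rows generate $a$ with nonpositive coefficients.

The realization proposed in [9, Section 7.3] keeps an admissible point and a *basis*, which consists of $n$ constraints with independent rows, ordered by age. Let $B$ be the matrix of these rows and $y=aB^{-1}$. If $y\le0$, Part A stops. Otherwise the point moves along
$$d=\lambda\gamma+(1-\lambda)\eta,\qquad \gamma=-B^{-1}(1,\dots,1)^T. \tag{1.1}$$
Here either $\eta=-a^T$, or $\eta$ is minus the column of $B^{-1}$ corresponding to the largest entry of $y$. The weight $\lambda$ may be chosen anew in each iteration.

If the ray meets no constraint, Part A stops and reports that LP is unbounded. Otherwise the first constraint met enters the basis, replacing the oldest member that can leave without destroying independence. Constraints met simultaneously enter in the order of their indices. Throughout, Part A means this procedure in exact arithmetic, with $\lambda>0$ and without the optional safeguards of [9], which are discussed in Section 7.

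Theorem 10 of [9] gives finiteness, under conditions on the directions and the stored constraints, when an optimal solution exists. It does not bound the number of iterations. For problems with no optimum, [9] observes that a run may be infinite and suggests treating repeated entries of constraints as a warning. One would like to have a bound, and an exact criterion for termination.

The closest results known to us concern the simplex method. Disser and Skutella [4] showed that predicting its path is NP-hard. Adler, Papadimitriou and Rubinstein [1] proved PSPACE-completeness for a specially designed pivot rule, and Fearnley and Savani [6] proved it for Dantzig's rule. Black [3] obtained exponential lower bounds for whole classes of rules. Such results cannot go beyond PSPACE and need growing dimension, since there are at most $\binom mn$ bases.

Outside optimization, Turing machines have been simulated by piecewise affine maps of the plane [8], [11], by systems with piecewise constant derivatives [2], and by nonconvex billiards with curved walls [10]. We borrow the encoding of stacks from [8], [11], and the description of Voronoi cells by a minimum of affine functions from [5]. In those simulations the maps or the walls can be designed almost freely. Here every wall must support one convex polyhedron, and the velocity is dictated by the walls met most recently.

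We show that Part A is nevertheless universal in fixed dimension. Its termination on a fixed unbounded problem in $R^7$ is undecidable, so the runs that do stop admit no computable bound (Theorem 7). On bounded problems in $R^4$ with a fixed matrix and a constant rational weight, predicting its final basis is EXPTIME-complete (Theorem 8). Hence, unconditionally, this cannot be done in polynomial time. Both results come from a slightly perturbed cube in $R^3$, constructed in Sections 3 and 4.

**2. Auxiliary results.** All our problems have the form
$$\text{minimize } -w \quad\text{subject to } x\in Q,\ w\in J, \tag{2.1}$$
where $Q\subset R^{n-1}$ is a polyhedron and $J$ is $[0,\infty)$ or $[0,H]$. We start with $w=0$ and with the constraint $-w\le0$ in the basis. No constraint of $Q$ involves $w$. Therefore $-w\le 0$ stays in the basis until $w\le H$ is met, and then Part A stops.

The other basic constraints belong to $Q$. Let $\gamma_Q$ be the velocity at which all their slacks grow at unit rate. We call a direction *balanced with weight* $\lambda>0$ if it is a positive multiple of $(\lambda\gamma_Q,1)$.

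LEMMA 1. *On problems* (2.1) *the following directions are balanced.*

(i) *The directions* (1.1), *for either $\eta$ and every $\lambda>0$. Their weight is $\lambda$.*

(ii) *The directions of any rule $D(a,\mathcal B)$ that depends only on $a$ and the unordered set $\mathcal B$ of basic rows, satisfies $D(aT,\mathcal BT)=T^{-1}D(a,\mathcal B)$ for all nonsingular $T$, and makes all basic slacks strictly increase. Their weight is a constant determined by the rule and $n$.*

Proof. The cost row equals the basic row of $-w\le0$, so $y$ is a unit vector.

(i) Both choices of $\eta$ give $(0,1)$, while $\gamma=(\gamma_Q,1)$.

(ii) Every bijection between two such bases that matches the cost rows is induced by some $T$. Hence, for $A\in\mathcal B$, the negative number $A\,D(a,\mathcal B)$ depends only on whether $A=a$. ∎

For balanced directions the projection of the path on $Q$ does not depend on the weights. We parametrize it by a time $t$ so that
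$$\dot x=\gamma_Q,\qquad \dot w=1/\lambda,$$
and call it the *motion* in $Q$.

Hyperplanes are in *general position* if any of them that have a common point have independent normals. A problem whose constraints are in general position is nondegenerate in the sense of [9]. General position survives the addition of a hyperplane that contains none of the nonempty intersections of the previous ones. It is therefore enough for the new hyperplane to avoid a certain finite set of points.

A *machine* has states $1,\dots,\bar q$, one of them halting, and two stacks, which are binary sequences with finitely many ones. To each nonhalting state $q$ and bit $v$ it assigns a state $q'$ and a binary word $Z$. Its step is
$$(q,vV,V')\mapsto(q',V',ZV).$$
This is a two-stack automaton that uses its stacks in turn; the choice $Z=v$ leaves a stack unchanged. Such machines simulate Turing machines with constant slowdown, by keeping the two halves of the tape on the stacks [7].

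Put $\langle V\rangle=\sum_{j\ge1}2V_j3^{-j}$, completing finite words by zeros. A point $Y\in R^2$ *represents* the configuration $(q,V,V')$ if, for some state $q_0$,
$$|Y_1|=2q_0+\langle V\rangle,\qquad |Y_2|=2q+\langle V'\rangle .$$

LEMMA 2. *For every machine there are finitely many closed squares $C_i$ with rational centres $Y^i$, each marked halting or nonhalting, with the following properties.*

(i) *Every point of $C_i$ is strictly nearer to $Y^i$ than to any other centre.*

(ii) *Every representing point lies in some $C_i$, which is halting exactly when the represented state is.*

(iii) *For nonhalting $i$ there are rationals $k_i>0$ and $e_i$ such that, if $Y\in C_i$ represents a configuration, then $(Y_2,\ e_i-k_iY_1)$ represents its successor.*

Proof. Take all products of two intervals of the form $\pm(2q+\frac23v+[0,\frac13])$, where $q$ is a state and $v$ a bit. The intervals have length $\frac13$ and their centres are at least $\frac23$ apart, which gives (i). A square determines the signs of $Y_1,Y_2$, the states $q_0,q$ and the top bit $v$ of the first stack. This gives (ii). For (iii), the new second coordinate can be taken as
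$$-\operatorname{sgn}(Y_1)\Big(2q'+\langle Z\rangle+3^{-|Z|}\big(3(|Y_1|-2q_0)-2v\big)\Big).$$
On the square this is an affine function of $Y_1$ with slope $-3^{1-|Z|}$. ∎

**3. Motion in a perturbed cube.** Let $P\subset R^3$ be given by the constraints
$$L_k:\ -x_k\le0\quad(k=1,2,3),\qquad U_k:\ x_k\le1\quad(k=2,3),$$
$$S:\ \big(x_2+\kappa(x_1-\bar X)-1\big)/\rho_S\le0\qquad(\kappa>0,\ 0<\bar X<1),$$
and by a nonempty finite set of *instructions*
$$F:\ \big(\alpha x_1+\beta x_2+(1-\alpha-\beta)x_3-h\big)/\rho\le0 .$$
The divisors matter, because they affect $\gamma_P$. The system is *$\omega$-close* if $\kappa$, $|\rho_S-1|$ and all the numbers $|\alpha-1|,|\beta|,|h-1|,|\rho-1|$ are at most $\omega$.

The *standard state* $u=(u_1,u_2)$ is the point $(u_1,u_2,0)$ with the basis $L_1,L_2,L_3$, listed from the oldest. Put $u^\circ=(\frac23,\frac13)$. From a standard state the motion is $x=(t+u_1,t+u_2,t)$, which reaches the plane of $F$ at time
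$$t_F(u)=h-\alpha u_1-\beta u_2. \tag{3.1}$$
If $F$ then replaces $L_1$, the coordinates $x_2,x_3$ continue as before, and
$$\alpha x_1(t)=h-\beta u_2-(1-\alpha)t-\rho\,(t-t_F(u)). \tag{3.2}$$
Let $X_F(u)$ be the value of $x_1(t)$ given by (3.2) at $t=1-u_2$.

LEMMA 3. *Let $\omega$ be smaller than a suitable absolute constant, let the system be $\omega$-close, and let $|u-u^\circ|\le\omega$. Assume that a unique instruction $F$ minimizes $t_F(u)$ and that $X_F(u)\ne\bar X$. Then the motion from $u$ meets successively*
$$F,\quad S\text{ or }U_2,\quad U_3,\quad L_1,\quad L_2,\quad L_3$$
*at times close to $\frac13,\frac23,\dots,2$, and each replaces the oldest basic constraint. At time $2$ it is in a standard state $u'$. Moreover:*

(i) *$S$ is met if and only if $X_F(u)>\bar X$. If $S$ is not met, then $u_2'=u_2$.*

(ii) *If $S$ is not met, or if $\beta=0$, then*
$$\rho\,\big(2-u_1'-t_F(u)\big)=h+\beta u_2+(\alpha-1)u_1'. \tag{3.3}$$

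Proof. In the limit $\omega=0$ the constraints form six groups, one for each facet of the unit cube. Each coordinate then oscillates between $0$ and $1$ at unit speed, and the groups are met in the stated order, at intervals of $\frac13$. On each segment the slacks of the three groups represented in the basis increase at unit rate. The slacks of the two groups that are neither represented nor about to be met stay at least $\frac13$. The entering row is minus the oldest basic row.

For small $\omega$ the same rates and slacks stay positive, and the entering row has a nonzero coefficient on the oldest row. These estimates do not depend on the number of instructions. The coordinate $x_3$ is governed by $L_3$ and $U_3$ alone, so it returns to $0$ exactly at time $2$.

After $F$ is met, $x_2+\kappa x_1$ increases, and $x_2$ would reach $1$ at time $1-u_2$. This gives the criterion in (i). If $U_2$ is met, then $x_2$ also has period $2$.

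For (ii), note that $L_1$ is met at time $2-u_1'$. At that time $x_1=0$ and $x_3=u_1'$. If $U_2$ was met, then also $x_2=u_1'-u_2$. The slack of $F$ has grown at unit rate since time $t_F(u)$. Equating it with $2-u_1'-t_F(u)$ gives (3.3). ∎

We call these six iterations a *round*. Solving (3.3) gives the *map* of the instruction, $u_1'=\mu u_1+\nu u_2+c$, where
$$\mu=\frac{\rho\alpha}{\rho+\alpha-1},\qquad \nu=\frac{(\rho-1)\beta}{\rho+\alpha-1},\qquad c=\frac{2\rho-(1+\rho)h}{\rho+\alpha-1}. \tag{3.4}$$
A change of $h$ affects only $c$. If $\rho>1$, then $0<\mu<\rho$, and the instruction is recovered from its map and $\rho$ by
$$\alpha=\frac{\mu(\rho-1)}{\rho-\mu},\qquad \beta=\frac{\nu\rho}{\rho-\mu},\qquad h=\frac1{1+\rho}\Big(2\rho-\frac{c\rho(\rho-1)}{\rho-\mu}\Big). \tag{3.5}$$

We shall keep the position in a program in the coarse part of $u_1$, and the data in a much smaller deviation. For an *address* $s$ and a parameter $\delta$ put
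$$p(s)=(\tfrac23+s,\tfrac13),\qquad \tau(s)=\tfrac13+\delta-s-\tfrac12\delta s^2.$$
The *tangent instruction* $F(s,s')$ has $\alpha=1+\delta s$ and $\beta=0$. Its $h$ is determined by $t_F(p(s))=\tau(s)$. Its $\rho$ is determined by (3.3) with $u=p(s)$ and $u_1'=\frac23+s'$. For every address $\tilde s$ we have
$$t_{F(s,s')}(p(\tilde s))=\tau(\tilde s)+\tfrac12\delta(\tilde s-s)^2. \tag{3.6}$$
Thus a tangent instruction is met before the others at its own address, and its destination $s'$ does not affect this.

Write $\mu(s,s')$ for its coefficient $\mu$, and $X(s,s')$ for $X_F(p(s))$. All these quantities are rational functions of $\delta,s,s'$, regular at the origin. At $s=s'=0$ we have $\rho=(1+\delta)/(1-\delta)$. At $\delta=0$ we have
$$\alpha=h=1,\qquad \rho=\frac1{1+s-s'},\qquad X=1-\frac{\frac13+s}{1+s-s'},$$
so the partial derivatives of $X$ in $s$ and $s'$ at the origin are $-\frac23$ and $-\frac13$.

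Given $\omega$, fix a small rational $\delta>0$, and then a much smaller rational $\sigma>0$. We can arrange that for $|s|,|s'|\le\sigma$:

- the parameters of $F(s,s')$ and the point $p(s)$ obey the bounds of Lemma 3 with $\omega/2$;
- $\rho>1$;
- $X(s,s')$ is close to $\frac23$ and strictly decreasing in each variable.

Put $I=[-\sigma/2,\sigma/2]$. The next lemma obtains large expansions and contractions from these nearly parallel planes.

LEMMA 4. *Let $s,s'\in[-\sigma,\sigma]$, let $\Sigma$ be a finite set, and let $J_0\subset(0,\infty)$ be a nonempty open interval. There are distinct rationals $s_1,\dots,s_l\in I\setminus\Sigma$ such that*
$$\mu(s,s_1)\,\mu(s_1,s_2)\cdots\mu(s_l,s')\in J_0 .$$

Proof. By (3.4),
$$\mu-1=\frac{(\rho-1)(\alpha-1)}{\rho+\alpha-1},$$
so $\mu(s,s')-1$ has the sign of $s$. As $l\to\infty$, the product therefore tends to $\infty$ when all $s_j=\sigma/2$, and to $0$ when all $s_j=-\sigma/2$. By continuity, for large $l$ it lies in $J_0$ on a nonempty relatively open subset of $I^l$. That subset contains a tuple of the required kind. ∎

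We call the corresponding tangent instructions a *chain* from $s$ to $s'$, and the product its *multiplier*.

It remains to arrange a round that changes $u_2$. Put $s_S=-\sigma$. By the monotonicity of $X$ we can choose rationals $s_T\in(-\sigma,-\sigma/2)$ and $\bar X$ such that
$$\max\{X(-\sigma,-\sigma/2),\,X(-\sigma/2,-\sigma)\}<\bar X<X(s_S,s_T). \tag{3.7}$$
In particular, $X(s,s')<\bar X$ whenever $\max(s,s')\ge-\sigma/2$. Put $F_S=F(s_S,s_T)$ and $\mu_S=\mu(s_S,s_T)$.

LEMMA 5. *For every sufficiently small rational $\kappa>0$ there is a rational $\rho_S$, tending to $1$ as $\kappa\to0$, such that a round through $F_S$ and $S$ acts by*
$$p(s_S)+\xi\ \mapsto\ p(s_T)+(\mu_S\xi_1,\ g_1\xi_1+g_2\xi_2),$$
*with rational $g_1\ne0$ and $g_2>0$.*

Proof. The first coordinate is given by Lemma 3(ii). Let $\alpha,\rho$ be the parameters of $F_S$, and put $v=(\rho+1-\alpha)/\alpha$. By (3.2), $x_1(t)=\text{const}-vt-\rho u_1$. Hence the time $t_S$ at which $S$ is met satisfies
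$$(1-\kappa v)\,t_S=\text{const}+\kappa\rho u_1-u_2 .$$
The constraint $L_2$ is met at time $2-u_2'$, when $x_1=u_1'-u_2'$. Evaluating the slack of $S$ at that time gives
$$\rho_S\,(2-u_2'-t_S)=1+\kappa(\bar X-u_1'+u_2'). \tag{3.8}$$
For $u=p(s_S)$ we have
$$t_S=\tfrac23-\kappa\,\frac{X(s_S,s_T)-\bar X}{1-\kappa v}.$$
Define $\rho_S$ by (3.8) with this $t_S$ and with $u'=p(s_T)$. Then
$$\rho_S=1+\kappa\big(2\bar X-X(s_S,s_T)-\tfrac13-s_T\big)+O(\kappa^2). \tag{3.9}$$
For general $u$, solving (3.8) for $u_2'$ gives
$$g_1=\frac{\kappa}{\rho_S+\kappa}\Big(\mu_S-\frac{\rho_S\,\rho}{1-\kappa v}\Big),\qquad g_2=\frac{\rho_S}{(\rho_S+\kappa)(1-\kappa v)}.$$
Since $\mu_S<\rho$, we have $g_1<0<g_2$ for small $\kappa$. ∎

**4. Simulation of a machine.** We now assemble these elements into a program.

THEOREM 6. *For every machine and every sufficiently small $\omega>0$ there exist an $\omega$-close rational system in general position, an instruction $F_H$ of it, a rational affine map $Y\mapsto u(Y)$ and an integer $N$ with the following properties. Let $Y$ represent a configuration, and start the motion in the standard state $u(Y)$.*

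(i) *The motion is an infinite sequence of rounds.*

(ii) *If the machine never halts, $F_H$ is never met. If it halts after $k$ steps, $F_H$ is met in every round after the first $Nk+1$.*

(iii) *There are a rational point $x^*$ and a rational $\Delta>0$, independent of $Y$, such that $F_H$ is met only at points with $|x-x^*|_\infty\le\Delta/10$, and all other constraints hold strictly for $|x-x^*|_\infty\le40\Delta$.*

Proof. Fix $\delta,\sigma,s_S,s_T,\bar X,\kappa,\rho_S$ as in Section 3, and take the squares of Lemma 2. All further parameters are rational.

*Step 1: what has to be computed.* For a scale $\varepsilon>0$, to be chosen later, put
$$u(Y)=p(s_T)+\varepsilon\Gamma Y,\qquad \Gamma Y=\big(\mu_S(Y_2-g_2Y_1)/g_1,\ Y_2\big).$$
The linear map $\Gamma$ is invertible. Let $i$ be nonhalting. By Lemma 5, a round through $F_S$ and $S$ from
$$p(s_S)+\varepsilon\big((e_i-k_iY_1-g_2Y_2)/g_1,\ Y_2\big)$$
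ends in $u(Y_2,\,e_i-k_iY_1)$. In terms of $\xi=\varepsilon\Gamma Y$, it therefore suffices, for $Y\in C_i$, to pass from $p(s_T)+\xi$ to
$$p(s_S)+\big(\hat\mu_i\xi_1+\hat\nu_i\xi_2+\varepsilon e_i/g_1,\ \xi_2\big). \tag{4.1}$$
Here $\hat\mu_i=k_i/(g_2\mu_S)>0$, and $\hat\nu_i$ is a rational independent of $\varepsilon$.

*Step 2: addresses and tolerance.* Choose a negative address $s_H\in I$. For each nonhalting $i$ choose $s_i^1,s_i^3\in I$ and $s_i^2\in(\sigma/2,\sigma)$. All these addresses are to be distinct. Assign $F_S$ to $s_S$, and $F_H=F(s_H,s_H)$ to $s_H$. The route for a nonhalting square $C_i$ will be
$$s_T\xrightarrow{\ T_i\ }s_i^1\xrightarrow{\text{chain}}s_i^2\xrightarrow{\ K_i\ }s_i^3\xrightarrow{\text{chain}}s_S\xrightarrow{\ F_S\ }s_T .$$
For halting $i$, the instruction $T_i$ will lead from $s_T$ to $s_H$.

The instructions $T_i$, assigned to $s_T$, and $K_i$, assigned to $s_i^2$, will be perturbations of the corresponding tangent instructions. Each address used in $I$ will receive exactly one tangent instruction.

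There is $\zeta>0$ such that, if the parameters are perturbed by less than $\zeta$, then the system is $\omega$-close with every $\rho>1$, and:

(a) at $p(s)$, every instruction assigned to $s$ has a strictly smaller $t_F$ than every instruction assigned to another address;

(b) $X_F(p(s))<\bar X$ for each $F$ assigned to $s\ne s_S$, while $X_{F_S}(p(s_S))>\bar X$.

Indeed, for two addresses in $I$, (a) is immediate from (3.6). For all other pairs the gap in (3.6) is bounded away from zero. Property (b) follows from (3.7). Note that $\zeta$ does not depend on the chains, which have yet to be chosen.

*Step 3: linear parts.* Let $t_0(u)$ be the function (3.1) shared by the instructions $F(s_T,\cdot)$. Define the plane of $T_i$ by
$$t_{T_i}(u)=t_0(u)-2\theta\,Y^i\cdot\Gamma^{-1}(u-p(s_T)).$$
Choose its $\rho$ by (3.3) so that it sends $p(s_T)$ to $p(s_i^1)$, or to $p(s_H)$ if $i$ is halting. Fix $\theta>0$ so small that all these perturbations are less than $\zeta$. Let $\mu_i>0$ and $\nu_i$ be the linear coefficients of the map of $T_i$.

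For nonhalting $i$, let $M_1,M_2$ be the multipliers of the two chains. Define $K_i$ by (3.5), using the $\rho$ of $F(s_i^2,s_i^3)$, the coefficients
$$\mu=\frac{\hat\mu_i}{M_1M_2\,\mu_i},\qquad \nu=\frac{\hat\nu_i-\hat\mu_i\nu_i/\mu_i}{M_2},$$
and the constant $c$ that sends $p(s_i^2)$ to $p(s_i^3)$.

By Lemma 4 we can first choose the second chain so that $\nu$ is arbitrarily small. We can then choose the first chain so that $\mu$ is arbitrarily close to $\mu(s_i^2,s_i^3)$. Each chain avoids all addresses used earlier. By the continuity of (3.5), $K_i$ is then a perturbation of size less than $\zeta$.

The maps along the route from $s_T$ to $s_S$ leave $\xi_2$ unchanged, and they turn $\xi_1$ into
$$M_2\big(\mu M_1(\mu_i\xi_1+\nu_i\xi_2)+\nu\xi_2\big)=\hat\mu_i\xi_1+\hat\nu_i\xi_2 .$$
Let $N$ be the largest number of rounds on a complete route.

*Step 4: constants and selection.* Add $\theta\varepsilon|Y^i|^2$ to the parameter $h$ of each $T_i$. Then
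$$t_{T_i}(u(Y))=t_0(u(Y))+\theta\varepsilon\big(|Y-Y^i|^2-|Y|^2\big).$$
By Lemma 2(i), $T_i$ is met strictly before every other $T_j$ when $Y\in C_i$.

This change adds a fixed multiple of $\varepsilon$ to the result of the route. Add a suitable fixed multiple of $\varepsilon$ to the parameter $h$ of $K_i$, so that the result becomes exactly (4.1). By (3.4) this is possible and does not affect the linear parts.

For $Y\in C_i$, the deviations from the points $p(s)$ along the route are $O(\varepsilon)$, uniformly in $Y$. The same is true at $s_H$ for all later rounds, since $F_H$ has $\mu<1$ and $\nu=0$. So, for small $\varepsilon$, the strict inequalities (a) and (b) hold at the actual states. By Lemma 3 the motion follows the intended routes. This proves (i) and (ii).

Let $x^*$ be the point at which the motion from $p(s_H)$ meets $F_H$. For $\varepsilon=0$ all other constraints hold strictly at $x^*$, and hence on a cube $|x-x^*|_\infty\le40\Delta$. Choosing $\varepsilon$ small after $\Delta$ gives (iii), with strict inequalities. Fix such an $\varepsilon$.

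*Step 5: general position.* The planes of $L_1,L_2,L_3,U_2,U_3,S,F_S$ are in general position. To see this, note that $S$ together with $x_2\in\{0,1\}$ forces $x_1\in\{\bar X,\bar X+1/\kappa\}$. Likewise, $F_S$ together with $x_3\in\{0,1\}$ forces $x_1$ to be near $1$. These values differ from each other and from $0$. Apart from parallel pairs, every dependent subfamily would make two of them equal, or one of them zero.

Add the remaining instructions one at a time. For each, keep its map $(\mu,\nu,c)$ fixed and vary $\rho$ in (3.5). Since $\mu$ is near $1$ and $c$ is near $0$, we have $c\ne1+\mu$. Thus $h$ has a pole at $\rho=-1$, whereas $\alpha$ and $\beta$ have none there. Consequently any given point lies on the plane for only finitely many $\rho$.

Arbitrarily small rational changes of the $\rho$'s therefore give general position. They leave all maps unchanged. The selection conditions of Step 4 and the bounds in (iii) are finitely many strict inequalities on compact sets, so they also persist. ∎

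**5. Termination on a problem with no optimal solution.** The motion in a bounded $P$ never ends. We add three variables so that meeting $F_H$ leads to an unbounded ray.

THEOREM 7. *There are a nondegenerate rational problem* (2.1) *in $R^7$ with no optimal solution, and an initial basis, with the following property. For balanced directions with arbitrary weights, it is undecidable whether Part A stops from a given rational admissible point. No computable function of the bit length of the point bounds the number of iterations of the runs that stop. The norms of all rows can be taken arbitrarily close to $1$.*

Proof. Apply Theorem 6 to a machine with an undecidable halting problem. Let $\ell(x)$ be the slack of $F_H$, let $z\in R^3$, and put
$$\psi=2+\tfrac59(x_1+x_2+x_3)+\tfrac19(-z_1+2z_2-z_3).$$
Define $Q\subset R^6$ by the constraints of $P$ other than $F_H$, together with
$$F^+:\ \ell(x)+\chi(z_1-z_2)\ge0,\qquad N_k:\ z_k+1\ge0,$$
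$$G_0:\ \psi\ge0,\qquad G_k:\ \psi-\tfrac{10}9(x_k-x_k^*-k\Delta)\ge0,$$
where $k=1,2,3$ and $\chi>0$ is a small rational. The left sides are the slacks. The rows of $N_k,G_0,G_k$ have norm $1$, and the other norms are close to $1$.

Take $J=[0,\infty)$. Start from $x=(u(Y),0)$, $z=0$, $w=0$. The initial basis, from the oldest, consists of $-w\le0,\ N_1,N_2,N_3,L_1,L_2,L_3$.

Until $F^+$ is met, we have $z=(t,t,t)$. The slacks of $G_0,\dots,G_3$ are then positive on $P$, and $F^+$ coincides with $F_H$. The entering rows involve only $x$, so no $N_k$ can leave the basis. Hence $x$ performs the motion of Theorem 6. If the machine never halts, the run is infinite.

Suppose that the machine halts. Then $F^+$ is met within $\Delta/10$ of $x^*$, while $L_1,L_2,L_3$ are basic, and it replaces $N_1$. We check that the next constraints met are $G_0,G_1,G_2,G_3$. During these iterations $x$ will stay in the cube of Theorem 6(iii), so no other constraint of $P$ interferes. Also $\dot x\in\{0,1\}^3$ throughout, which gives $\dot\ell\le\frac12$. Since the slack of $F^+$ grows at unit rate,
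$$\dot z_1-\dot z_2=(1-\dot\ell)/\chi\ge1/(2\chi). \tag{5.1}$$

At first $\dot x=(1,1,1)$ and $\dot z_2=\dot z_3=1$. Thus $\dot\psi\le\frac53-1/(18\chi)$, while $\psi<4$. For small $\chi$, the function $\psi$ vanishes within time $\Delta/10$. Meanwhile $x_k<x_k^*+k\Delta$, so the slack of $G_k$ exceeds $\psi$. Hence $G_0$ is met next. The identity
$$-z_1+2z_2-z_3=-(z_1-z_2)+z_2-z_3$$
shows that its row has a nonzero coefficient on $N_2$, which it therefore replaces.

From now on $\dot\psi=1$ and $\dot z_3=1$. While $L_k$ is basic, the slack of $G_k$ decreases at rate $\frac19$. It vanishes between $(10k-2)\Delta$ and $(10k+1)\Delta$ time units after $G_0$ is met. So $G_1,G_2,G_3$ are met in this order, and $|x-x^*|_\infty<32\Delta$ throughout. The row of $G_k$ is a combination of the rows of $G_0$ and $L_k$. Hence it replaces the older of the two, $L_k$, after which $\dot x_k=0$.

The constraints $N_1,N_2$ are not met again, by (5.1) and
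$$\dot z_2-\dot z_3=(\dot z_1-\dot z_2)+9-5(\dot x_1+\dot x_2+\dot x_3)\ge1/(2\chi)-6>0 .$$
After $G_3$ has entered, $\dot x=0$ and no slack decreases. The ray meets no constraint, and Part A stops.

Thus Part A stops if and only if the machine halts. The motion is computable and independent of the weights, so a computable bound on the runs that stop would also decide halting.

Finally, the constraints retained from $P$ are in general position, and the row of $F^+$ is independent of their rows. Small successive changes of the constants in $N_1,N_2,N_3,G_0,\dots,G_3$ give general position of the whole system. They do not affect the order of the events above. ∎

**6. Prediction on problems with an optimal solution.** For a polytope $P\subset R^3$, let LP$(H)$ be problem (2.1) with $Q=P$ and $J=[0,H]$. An input consists of a rational $H>0$ and a rational standard state near $u^\circ$, both written in binary. The constraint matrix is not part of the input.

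THEOREM 8. *There are a rational polytope $P$, with row norms arbitrarily close to $1$, and a constraint $F_H$ of $P$, such that every* LP$(H)$ *is nondegenerate and the following hold.*

(i) *Fix $\lambda_0>0$. For balanced directions with any weights not less than $\lambda_0$, it is EXPTIME-hard to decide whether Part A ever meets $F_H$.*

(ii) *For a fixed rational weight $\lambda>0$, it is EXPTIME-complete to decide whether $F_H$ belongs to the final basis. The worst-case number of iterations is $\Theta(H)$ as $H\to\infty$.*

Proof. Fix an EXPTIME-complete language. Take a machine that halts within $2^{f(l)}$ steps on its words of length $l$, where $f$ is a polynomial, and never halts on other words. Let $P$ be given by Theorem 6. For a word of length $l$, start from $u(Y)$, where $Y$ represents the initial configuration. We may assume that $\lambda_0$ is rational. Put
$$R=N2^{f(l)}+1,\qquad H=(2R+\tfrac12)/\lambda_0 .$$
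This input is computable in polynomial time.

Since $w\le t/\lambda_0$, Part A runs at least until time $2R+\frac12$. That time lies in round $R+1$, between the first and the second constraint met in the round. By Theorem 6, $F_H$ is met if and only if the word belongs to the language. This proves (i).

For a constant weight take $\lambda_0=\lambda$. The run then ends exactly at time $2R+\frac12$, with the instruction of the current round in the basis. This proves the hardness in (ii). For every $H$, these starting states give six iterations per two units of time, and hence $\Omega(H)$ iterations.

It remains to prove the upper bounds. By compactness and general position there is $r_0>0$ such that the constraints active somewhere on a subset of $P$ of diameter less than $r_0$ have independent rows. Consider a stretch of the motion of length less than $r_0$.

The representation of an entering row in the current basis must involve a constraint that entered before the stretch, since the rows met during it are independent. So the constraint that leaves is older than the stretch. Thus no constraint enters twice during the stretch, which therefore contains at most three iterations.

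There are finitely many velocities, and the total time is $\lambda H$. Hence the run has $O(1+H)$ iterations. Each iteration but the last applies to $(x,w)$ one of finitely many fixed rational affine maps, and so adds $O(1)$ bits to a common-denominator representation. The whole run can therefore be computed in exponential time. ∎

If the weights are also bounded above, the runs used in the reduction satisfy the hypotheses of [9, Theorem 10]. It suffices to store, besides the basis, the constraint that left it last. The stored set then contains the last four constraints met, and the next one is never among them. Conditions H1–H4 of [9] hold with $k=1$ and $r=p=4$.

**7. Scaling and safeguards.**

7.1. *Rows of equal norm.* Approximately equal norms are recommended in [9] for the direction $\gamma$, and our examples have them. Exact normalization does not remove the hardness either.

COROLLARY 9. *The hardness assertions of Theorem 8 hold for a fixed rational constraint matrix with ten columns whose rows all have Euclidean norm exactly $1$. Nondegeneracy is not asserted here.*

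Proof. We may assume that the rows of all instructions have norm less than $1$. Indeed, the norm for $F(0,0)$ is $(1-\delta)/(1+\delta)$, and the other instructions can be kept arbitrarily close to this one. The row of $S$ has norm $\sqrt{1+\kappa^2}/\rho_S$. This is less than $1$ for small $\kappa$, because the coefficient of $\kappa$ in (3.9) is near $\frac13$.

Add variables $x_4,\dots,x_9\in[0,1]$ with initial values $\varphi_k=(10-k)/42$. Put their lower bounds in the initial basis, in this order, between $L_2$ and $L_3$. Consider the rational vectors $\pi=(\pi_4,\dots,\pi_9)$ with
$$\sum\pi_k=\sum\pi_k\varphi_k=0 .$$
They form a four-dimensional space. A positive definite rational quadratic form in four variables represents every positive rational [12, Chapter IV, §3.2]. So each instruction row, and the row of $S$, can be completed by such a $\pi$ to norm exactly $1$.

These $\pi$ have size $O(\sqrt\omega)$. The continuity argument of Lemma 3 therefore applies to the nine-dimensional cube. The new upper bounds are met at times $1-\varphi_k$, and the new lower bounds at times $2-\varphi_k$.

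In each round $x_k=t+\varphi_k$ for $t\in[0,\frac56]$, and $x_k=2-\varphi_k-t$ for $t\in[1,\frac{11}6]$. Hence $\sum\pi_kx_k=0$ on both intervals. The instructions and $S$ are selected in the first interval and leave the basis in the second. Thus the selection criteria and equations (3.3) and (3.8) are unchanged, and so is the simulation. ∎

7.2. *Safeguards.* Two optional devices are described in [9]. One enlarges the stored set when dependent constraints alternate. The other calls a reduced gradient *checking algorithm*, which descends along faces. Our rounds contain the kind of alternation at which these devices are aimed, and our theorems do not cover runs that use them.

In fact, suppose that the checking algorithm is called after every $K$ iterations and Part A is restarted from its last point. Each call either finds an unbounded ray or ends on a face on which the cost is constant. These costs strictly decrease, so there are at most $1+\sum_{k\le n}\binom mk$ calls. For fixed $n$ and $K$ the number of iterations is then polynomial in $m$, and termination is guaranteed.

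**8. Conclusions.** Without safeguards, the finiteness theory of Part A cannot be completed by an effective termination criterion for unbounded problems. It also cannot be strengthened to give polynomial-time prediction on bounded ones, even with four variables and a fixed matrix. Changing the positive weights, or passing to another rule covered by Lemma 1(ii), does not restore decidability, whereas periodic restarts from the checking algorithm do.

Our examples use exact arithmetic and a cost vector parallel to a constraint row. We do not know whether the results hold for dually nondegenerate problems, or whether the dimensions four and seven can be lowered.
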